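\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Dictionary Size in Convex Matrix Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized factorization of an $N\times P$ matrix becomes a convex problem when the number $M$ of dictionary elements is unrestricted. We determine how much is lost by keeping $M$ finite. For $P\leqslant N$ and $M\geqslant 2P$, the worst ratio between the best penalty with $M$ elements and the convex penalty, over all matrices and all norms on the two factors, is of order $1+\sqrt{NP/\max\{M,N\}}$, up to a factor $\sqrt{\log(M/P)}$. For square matrices, a nearly quadratic number of elements may thus be needed even for a constant-factor approximation. On the other hand, $O(NT^2)$ elements always suffice, where $T$ is the type~2 constant of the norm on dictionary elements. For mixed $\ell^1$-$\ell^2$ norms with sparsity levels $k$ and $h$, both at least polylogarithmic, the worst-case critical size is $NP/\max\{k,h\}$ up to polylogarithmic factors.
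\end{abstract}

\section{Introduction}

Many models in signal processing and machine learning write a matrix $X\in\rb^{N\times P}$ as a sum $\sum_{m=1}^M u_mv_m^\top$ and impose structure through a norm on the coefficients $u_m$ and a norm on the dictionary elements $v_m$. Bach, Mairal and Ponce~\cite{bmp} showed that the resulting problem is convex once the dictionary size $M$ is left free, because the penalty then becomes a norm of $X$, the \emph{decomposition norm}. This idea underlies later convex relaxations~\cite{bach,rov} and global optimality results for overparameterized models~\cite{hv}.

In this paper, we study the size that this convexity requires. For the trace norm, $M=\min\{N,P\}$ is enough. It was conjectured in~\cite{bmp} that in general the required size may be unbounded. Carath\'eodory's theorem shows that $M=NP$ always suffices~\cite{bach}, but such a dictionary has as many elements as the data have entries. Can a much smaller dictionary always come close to the convex optimum? If not, which norms allow it?

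Earlier work answers neighboring questions. Pe{\l}czy\'nski and Tomczak-Jaegermann~\cite{pt} showed that Carath\'eodory's bound cannot be improved for \emph{exactly} optimal decompositions, and quadratic widths are likewise needed for exactly optimal neural networks~\cite{jacot}. These results do not exclude much shorter decompositions of almost the same cost. Maurey's sampling argument~\cite{maurey} and conditional gradient methods give short decompositions of a \emph{nearby} matrix or tensor (see, e.g.,~\cite{bach,dkn}). Finally, summing norms are known to be computable with few vectors~\cite{tj,js}. To our knowledge, the trade-off between the size and the cost of a decomposition of $X$ itself had not been determined.

We obtain both negative and positive results, all in the worst case over $X$.
\begin{itemize}
\item For arbitrary norms, $P\leqslant N$ and $M\geqslant 2P$, we find the trade-off up to a factor of order $\sqrt{\log(M/P)}$ (Theorem~\ref{thm:main}). For $n\times n$ matrices, $2n$ elements may lose a factor of order $\sqrt n$, and a bounded loss may require order $n^2/\log n$ elements.
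\item If the norm on dictionary elements has type~2 constant $T$, then $O(NT^2/\varepsilon^2)$ elements lose at most a factor $1+\varepsilon$, whatever the other norm (Theorem~\ref{thm:upper}). Type is the right parameter. When the dictionary norm ranges over the $n$-dimensional subspaces of an infinite-dimensional Banach space with supremal type $p$, and the other norm on $\rb^n$ is arbitrary, the required size is $n^{2/p+o(1)}$ (Corollary~\ref{cor:type}).
\item For the mixed $\ell^1$-$\ell^2$ norms of~\cite{bmp}, with sparsity levels $k$ and $h$ that are at least polylogarithmic, the required size is $NP/\max\{k,h\}$ up to polylogarithmic factors (Theorem~\ref{thm:mixed}). Nearly quadratic sizes therefore occur for standard penalties.
\end{itemize}

Section~\ref{sec:gap} defines the gap and states the main theorem. We prove the upper bounds in Section~\ref{sec:upper} and the general lower bound in Section~\ref{sec:lower}. Section~\ref{sec:sparse} treats sparsity-inducing norms.

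\textbf{Notations} \hspace*{.2cm} We write $\|x\|_p$ for the $\ell^p$-norm of a vector. For a matrix $A$, $\|A\|_F$ is the Frobenius norm, $\|A\|_{\rm op}$ the spectral norm and $\|A\|_1$ the sum of the absolute values of the entries. Logarithms are natural, and $a\lesssim b$ means that $a$ is at most a universal constant times $b$. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\E\sup_{t\in\mathcal T}\langle G,t\rangle$, where $G$ is standard Gaussian.

\section{Decomposition norms and dictionary size}
\label{sec:gap}

Let $\|\cdot\|_C$ and $\|\cdot\|_R$ be norms on $\rb^N$ and $\rb^P$. Following~\cite{bmp}, we consider
$$
f^M(X)=\min\Big\{\sum_{m=1}^M\|u_m\|_C\|v_m\|_R \ :\ X=\sum_{m=1}^Mu_mv_m^\top\Big\},\qquad \|X\|_D=\inf_M f^M(X),
$$
with $f^M(X)=+\infty$ if $M<\rank X$. The unit ball of $\|\cdot\|_D$ is the convex hull of the products of unit vectors. Hence, if $\|X\|_D=1$, there is a finitely supported random pair $(u,v)$ such that
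\begin{equation}
\label{eq:rep}
X=\E\, uv^\top,\qquad \|u\|_C=\|v\|_R=1 .
\end{equation}
We define the \emph{gap} of the pair of norms, and the worst-case gap, as
$$
\gamma(M)=\sup_{X\neq0}\frac{f^M(X)}{\|X\|_D},\qquad
\Gamma(N,P,M)=\sup_{\|\cdot\|_C,\ \|\cdot\|_R}\gamma(M).
$$

\begin{theorem}
\label{thm:main}
There is a universal constant $c>0$ such that, for all $P\leqslant N$ and $M\geqslant2P$,
$$
\frac{c}{\sqrt{\log(M/P)}}\sqrt{\frac{NP}{\max\{M,N\}}}
\ \leqslant\ \Gamma(N,P,M)\ \leqslant\ 1+4\sqrt{\frac{NP}{\max\{M,N\}}}.
$$
\end{theorem}

\textbf{Estimation problems} \hspace*{.2cm} For a nonnegative loss $L$, dictionary learning with $M$ elements minimizes $L(X)+\lambda f^M(X)$, and its convex version minimizes $L(X)+\lambda\|X\|_D$. The ratio of the two optimal values is at most $\gamma(M)$. For $L(X)=\|X-Y\|_F^2$ and $\lambda\to0$, it tends to $f^M(Y)/\|Y\|_D$, because $f^M$ is lower semicontinuous. Thus $\gamma(M)$ is exactly the worst-case gap between the two estimation problems.

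\textbf{The logarithm} \hspace*{.2cm} It cannot simply be dropped from the lower bound. The unit sphere of $\|\cdot\|_R$ has a $1/2$-net with at most $5^P$ points, whose convex hull contains half the unit ball. Hence $\Gamma(N,P,5^P)\leqslant2$ for all $N$.

\textbf{Subspaces} \hspace*{.2cm} A norm on a subspace of $\rb^N$ extends to $\rb^N$ by adding the Euclidean norm of the orthogonal component. The orthogonal projection is then a contraction, so $f^M$ is unchanged on matrices whose columns lie in the subspace. In lower bounds, it is therefore enough to define $\|\cdot\|_C$ on a subspace. In particular, $\Gamma$ is nondecreasing in $N$.

\section{Short decompositions}
\label{sec:upper}

We sample terms from Eq.~(\ref{eq:rep}), and then represent the sampling error exactly, using a second sample as a frame. The second sample is drawn by volume sampling. The following property of this scheme is known~\cite{nst,dwh}; we include its short proof.

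\begin{proposition}
\label{prop:volume}
Let $z$ be a finitely supported random vector whose values span a space $E$ of dimension $d\geqslant1$. Let $\Sigma=\E zz^\top$ and $q\geqslant d$. There are random points $z_1,\dots,z_q$ in the support of $z$ such that $H=\sum_m z_mz_m^\top$ is invertible on $E$ and $\E H^{-1}\preccurlyeq\Sigma^{-1}/(q-d+1)$.
\end{proposition}

\begin{proof}
We work in $E$, and first draw the $z_m$ independently. The Cauchy--Binet formula gives $\E\det H=q(q-1)\cdots(q-d+1)\det\Sigma$. For a unit vector $x$, the number $x^\top\adj(H)x$ is the determinant of the compression of $H$ to $x^\perp$. The same formula in dimension $d-1$ thus gives $\E\adj H=q(q-1)\cdots(q-d+2)\adj\Sigma$. Now reweight the sample by the density $\det H/\E\det H$. The expectation of $H^{-1}$ becomes $\E[1_{\det H\neq0}\adj H]/\E\det H$, and we conclude because $\adj H\succcurlyeq0$.
\end{proof}

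Let $y_m=H^{-1}z_m$. Every matrix $A$ with columns in $E$ has the decomposition
\begin{equation}
\label{eq:frame}
A=\sum_{m=1}^q z_m(A^\top y_m)^\top .
\end{equation}
Since $\sum_m y_my_m^\top=H^{-1}$, the Cauchy--Schwarz inequality gives, for every $Q\succcurlyeq0$,
\begin{equation}
\label{eq:cost}
\E\sum_{m=1}^q(y_m^\top Qy_m)^{1/2}\leqslant\Big(\frac{q}{q-d+1}\,\tr Q\Sigma^{-1}\Big)^{1/2}.
\end{equation}

The \emph{type~2 constant} of $\|\cdot\|_R$ is the least $T$ such that $\E\|\sum_i\varepsilon_ix_i\|_R^2\leqslant T^2\sum_i\|x_i\|_R^2$ for all finite families $(x_i)$, where the $\varepsilon_i$ are independent random signs. John's theorem gives $T\leqslant\sqrt P$ for every norm. For the $\ell^p$-norm, $T\leqslant P^{1/p-1/2}$ if $p\leqslant2$, and $T\leqslant\sqrt{p-1}$ if $2\leqslant p<\infty$.

\begin{theorem}
\label{thm:upper}
Let $\|\cdot\|_C$ be any norm on $\rb^N$.
\begin{enumerate}
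\item[(a)] If $\|\cdot\|_R=\|\cdot\|_2$ and $M\geqslant N$, then $\gamma(M)\leqslant\sqrt{M/(M-N+1)}$.
\item[(b)] For any norm $\|\cdot\|_R$, we have $\gamma(2N)\leqslant\sqrt{2N}$ and $\gamma(2P)\leqslant\sqrt{2P}$.
\item[(c)] If $\|\cdot\|_R$ has type~2 constant $T$ and $M\geqslant4N$, then $\gamma(M)\leqslant1+4T\sqrt{N/M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be as in Eq.~(\ref{eq:rep}). We use Proposition~\ref{prop:volume} with $z=u$, so that $d\leqslant N$ and $\|z_m\|_C=1$.

(a) The coordinates of $\Sigma^{-1/2}u$ are orthonormal random variables, so Bessel's inequality gives $\tr X^\top\Sigma^{-1}X\leqslant\E\|v\|_2^2=1$. Apply Eqs.~(\ref{eq:frame}) and~(\ref{eq:cost}) with $A=X$, $Q=XX^\top$ and $q=M$.

(b) For all $y$, we have $\|X^\top y\|_R\leqslant\E|u^\top y|\leqslant(y^\top\Sigma y)^{1/2}$. Apply the same equations with $A=X$, $Q=\Sigma$ and $q=2N$. The second bound follows by transposition.

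(c) Let $L=M-2N\geqslant M/2$, and let $\hat X$ be the average of $L$ independent copies of $uv^\top$. Then $f^L(\hat X)\leqslant1$. By symmetrization and the definition of $T$, the matrix $A=X-\hat X$ satisfies, for each fixed $y$,
$$
\E\|A^\top y\|_R\leqslant\frac{2T}{\sqrt L}(y^\top\Sigma y)^{1/2}.
$$
Draw $z_1,\dots,z_{2N}$ independently of $\hat X$. By Eq.~(\ref{eq:cost}), the decomposition of $A$ in Eq.~(\ref{eq:frame}) has expected cost at most $2T\sqrt{2N/L}\leqslant4T\sqrt{N/M}$. Concatenating the decompositions of $\hat X$ and $A$ gives the result.
\end{proof}

Part (a) is the approximation ratio for optimal design of~\cite{nst}, read in terms of decomposition norms. Up to constants, part (b) also follows from known approximations of convex bodies by polytopes~\cite{barvinok}.

The upper bound in Theorem~\ref{thm:main} now follows. For $2P\leqslant M\leqslant4N$ we use (b), and for $M\geqslant4N$ we use (c) with $T\leqslant\sqrt P$.

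\section{Matrices without short decompositions}
\label{sec:lower}

We prove the lower bound in Theorem~\ref{thm:main}. The two unit balls are random polytopes, as in Gluskin's construction~\cite{gluskin}, and the matrix pairs their vertices. We first need a small-ball estimate.

\begin{proposition}
\label{prop:smallball}
Let $P\leqslant N\leqslant M$, $K=8M$ and $\delta^2=1/(8e^4)$. Let $U\in\rb^{N\times K}$ and $V\in\rb^{P\times K}$ have independent centered Gaussian entries, with variances $1/N$ and $1/P$ respectively. If a fixed matrix $\Delta\in\rb^{K\times K}$ has at least $K/2$ singular values greater than or equal to $1/2$, then
$$
\Prob\big(\|U\Delta V^\top\|_F^2\leqslant\delta^2K\big)\leqslant e^{-NP}.
$$
\end{proposition}

\begin{proof}
We have $\Delta^\top\Delta\succcurlyeq\Pi/4$ for an orthogonal projection $\Pi$ of rank $4M$. The matrix $W=P\,V\Pi V^\top$ is a $P\times P$ Wishart matrix with $4M$ degrees of freedom. Integrating over $U$, we get, for $t>0$,
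$$
\E e^{-t\|U\Delta V^\top\|_F^2}
=\E\det\Big(I+\frac{2t}{N}V\Delta^\top\Delta V^\top\Big)^{-N/2}
\leqslant\E\det\Big(\frac{tW}{2NP}\Big)^{-N/2}.
$$
The determinant of $W$ is a product of $P$ independent $\chi^2$ variables, each with at least $4M-P+1$ degrees of freedom. Moreover, $\E(\chi^2_n)^{-N/2}\leqslant(n-N-1)^{-N/2}$ for $n>N+1$. Indeed, for even $N$ the expectation equals $1/((n-2)(n-4)\cdots(n-N))$, and the odd case follows by Jensen's inequality. Since $4M-P-N\geqslant2M$, the right-hand side above is at most $(NP/(tM))^{NP/2}$. With $t=e^4NP/M$, Markov's inequality bounds the probability by $e^{t\delta^2K-2NP}=e^{-NP}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By monotonicity in $N$, we may assume that $P\leqslant N\leqslant M$. Let
$$
\rho=\log(M/P)\geqslant\log2,\qquad \alpha=c\sqrt{NP/(M\rho)},
$$
where $c$ is a small constant. Since $\Gamma\geqslant1$, we may assume that $\alpha>1$, which implies $\rho<c^2P$.

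Take $K$, $\delta$, $U$ and $V$ as in Proposition~\ref{prop:smallball}. The probability that some column of $U$ or $V$ has Euclidean norm greater than $2$ is at most $2Ke^{-P/2}\leqslant16Pe^{(c^2-1/2)P}$. This is less than $1/2$ for small $c$, because $P>c^{-2}\log2$. We work on the complementary event and define
$$
\|u\|_C=\min\{\|a\|_1:Ua=u\},\qquad \|v\|_R=\min\{\|b\|_1:Vb=v\},\qquad X=UV^\top.
$$
Then $\|X\|_D\leqslant K$. We show that $f^M(X)>\alpha K$ with positive probability.

Suppose that $f^M(X)\leqslant\alpha K$. Write the factors of an optimal decomposition as $Ua_m$ and $Vb_m$, with $a_m$ and $b_m$ of minimal $\ell^1$-norm. The matrix $Z=\sum_ma_mb_m^\top$ satisfies
$$
U(I-Z)V^\top=0,\qquad\rank Z\leqslant M,\qquad\|Z\|_1\leqslant\alpha K .
$$
We discretize $Z$ by Maurey's argument~\cite{maurey}. It is the mean of a random matrix with values in the set $\mathcal E=\{0\}\cup\{\pm\alpha Ke_ie_j^\top\}$. Let $Z'$ be the average of $s=\lceil17\alpha^2K/\delta^2\rceil$ independent copies of this matrix. Conditionally on $U$ and $V$,
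$$
\E\big[\|Z-Z'\|_F^2+\|U(Z-Z')V^\top\|_F^2\big]\leqslant\frac{(1+16)\alpha^2K^2}{s}\leqslant\delta^2K .
$$
Fix a realization that achieves this bound, and let $\Delta=I-Z'$. Then $\|U\Delta V^\top\|_F^2\leqslant\delta^2K$.

The matrix $I-Z$ is the identity on the kernel of $Z$, so at least $3K/4$ of its singular values are at least $1$. At most $4\delta^2K\leqslant K/4$ singular values of $Z-Z'$ exceed $1/2$. By Weyl's inequality, at least $K/2$ singular values of $\Delta$ are at least $1/2$.

Thus the event of Proposition~\ref{prop:smallball} occurs for some $\Delta$ satisfying its assumption, with $I-\Delta$ in the set $\mathcal N$ of averages of $s$ elements of $\mathcal E$. This set does not depend on $U$ and $V$, and
$$
\log|\mathcal N|\leqslant\log\binom{2K^2+s}{s}\leqslant s\log\big(e+2eK^2/s\big).
$$
The right-hand side increases with $s$, and $s\leqslant\theta NP/\rho$ with $\theta=272c^2/\delta^2$. Since $M^2/(NP)\leqslant e^{2\rho}$ and $\rho\leqslant e^\rho$, we obtain, for $c$ small enough,
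$$
\log|\mathcal N|\leqslant\frac{\theta NP}{\rho}\Big(3\rho+\log\frac{129e}{\theta}\Big)\leqslant\frac{NP}2 .
$$
By a union bound, such a $\Delta$ exists with probability at most $e^{-NP/2}<1/2$. Hence, with positive probability, $f^M(X)>\alpha K\geqslant\alpha\|X\|_D$.
\end{proof}

\section{Sparse decomposition norms}
\label{sec:sparse}

In Section~\ref{sec:lower}, both norms were built from the matrix. For prescribed norms we need a different argument. We split each rank-one term into a localized part and a part that correlates weakly with a random matrix. The following proposition shows that a Gaussian vector is unlikely to be a sum of such parts.

\begin{proposition}
\label{prop:entropy}
There is a universal constant $c_1>0$ with the following property. Let $G=(G_1,\dots,G_J)$ consist of independent standard Gaussian $k\times r$ matrices, with $r\leqslant(k+1)/2$. Let $K=Jr$, and let
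$$
\mathcal L=\Big\{(L_1,\dots,L_J):\ \sum_j\rank L_j\leqslant K/8\Big\}.
$$
If a compact set $\mathcal T$ satisfies $w(\mathcal T)\leqslant c_1Kk$, then $\Prob(G\in\mathcal T+\mathcal L)<1/2$.
\end{proposition}

\begin{proof}
Let $d=Kk$, and let $\eta>0$ be a small universal constant. By Sudakov's inequality~\cite{vershynin}, if $c_1$ is small enough, then $\mathcal T$ is covered by at most $e^d$ balls of radius $\eta\sqrt d$. It suffices to show that, for each fixed center $t$, the tuple $A=G-t$ is within $\eta\sqrt d$ of $\mathcal L$ with probability at most $e^{-2d}$.

We use the column selection theorem of~\cite{gs}: in any matrix, one can select at most $2s$ columns such that the squared distances of all columns to their span sum to at most twice the squared Frobenius distance of the matrix to the matrices of rank at most $s$. So, on the event above, we can select at most $K/4$ columns among all the $A_j$ with the following property. The squared distances of the other columns to the span of the selected columns of the same $A_j$ sum to at most $2\eta^2d$.

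Fix one of the at most $2^K$ selections, and condition on the selected columns. At least $3K/4$ columns remain, and each is compared with a subspace of codimension at least $k-r+1\geqslant k/2$. The sum $S$ of the squared distances is therefore a noncentral $\chi^2$ variable with at least $3d/8$ degrees of freedom, and
$$
\Prob(S\leqslant2\eta^2d)\leqslant e^d\,\E e^{-S/(2\eta^2)}\leqslant e^d\eta^{3d/8}.
$$
For small $\eta$, we have $2^Ke^d\eta^{3d/8}\leqslant e^{-2d}$.
\end{proof}

In the rest of this section, $\alpha\geqslant1$ is a target gap, $\kappa$ is a sufficiently large universal constant, and
$$
\Lambda=\log(eNP),\qquad q=\lceil\kappa\alpha\Lambda\rceil .
$$
The constants hidden in $\lesssim$ do not depend on $\kappa$.

\subsection{Mixed $\ell^1$-$\ell^2$ norms}

For integers $1\leqslant k\leqslant N$ and $1\leqslant h\leqslant P$, we consider
\begin{equation}
\label{eq:mixed}
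\|u\|_C^2=\|u\|_2^2+\frac1k\|u\|_1^2,\qquad\|v\|_R^2=\|v\|_2^2+\frac1h\|v\|_1^2 .
\end{equation}
Up to scaling, the first is the norm $[(1-\nu)\|u\|_1^2+\nu\|u\|_2^2]^{1/2}$ of~\cite{bmp}, with $k=\nu/(1-\nu)$. For $h=P$, the second is within $\sqrt2$ of the Euclidean norm used there.

Let $S_k$ be the set of vectors with at most $k$ nonzero entries and Euclidean norm at most one. We have $\|u\|_C\leqslant\sqrt2$ on $S_k$. Conversely, sort the entries of $u$ by magnitude and cut them into consecutive groups of size $k$. The Euclidean norms of the groups sum to at most $\|u\|_2+\|u\|_1/\sqrt k$, so the unit ball of $\|\cdot\|_C$ lies in $\sqrt2\conv S_k$. In particular, $\|\cdot\|_D$ is equivalent to the doubly sparse trace norm of~\cite{rov}.

\begin{theorem}
\label{thm:mixed}
For the norms in Eq.~(\ref{eq:mixed}), let $M_\ast=NP/\max\{k,h\}$.
\begin{enumerate}
\item[(a)] If $M\geqslant2M_\ast$, then $\gamma(M)\leqslant1+3\sqrt{M_\ast/M}$.
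\item[(b)] If $\min\{k,h\}\geqslant q^7$ and $M\leqslant M_\ast/(64q^{18})$, then $\gamma(M)>\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
By transposition, we may assume that $k\geqslant h$.

(a) Let $X$ be as in Eq.~(\ref{eq:rep}). Since $P\leqslant M_\ast$, we have $L=M-P\geqslant M/2$. The average of $L$ independent copies of $uv^\top$ has cost at most one, and leaves an error $A$ with $\E\|A\|_F\leqslant L^{-1/2}$. We have $\|e_j\|_R\leqslant\sqrt2$ and $\|x\|_C\leqslant\sqrt{2N/k}\,\|x\|_2$. The decomposition $A=\sum_{j=1}^P(Ae_j)e_j^\top$ thus costs at most $2\sqrt{M_\ast}\|A\|_F$, which gives the result.

(b) Let $m=q^6$ and $r=\lfloor h/m\rfloor$. Form $\lfloor N/k\rfloor$ disjoint blocks of $k$ rows, indexed by $a$, and $\lfloor P/h\rfloor$ disjoint blocks of $h$ columns, indexed by $b$. We discard the remaining rows and columns, which is harmless because coordinate projections contract both norms. In this proof, $u_a$, $v_b$ and $A_{ab}$ denote restrictions to blocks. Let
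$$
K=\lfloor N/k\rfloor\lfloor P/h\rfloor\,r\geqslant M_\ast/(8m),
$$
so that the assumption on $M$ gives $Mm^2\leqslant K/8$.

\emph{Step 1: the matrix.} There are matrices $W_{ab}\in\rb^{h\times r}$ with orthonormal columns such that
\begin{align}
\sum_{a\in I}\|W_{ab}^\top x\|_2^2&\lesssim\|x\|_2^2&&\text{for all $b$, all $x$ and all $|I|\leqslant m$,}\label{eq:W1}\\
\|W_{ab}^\top x\|_2^2&\lesssim\Lambda q^{-2}\|x\|_2^2&&\text{if $x$ has at most $h/q^2$ nonzero entries.}\label{eq:W2}
\end{align}
To see this, take orthonormal bases of the ranges of independent standard Gaussian $h\times r$ matrices. Recall that the extreme singular values of a Gaussian $n_1\times n_2$ matrix, with $n_1\geqslant n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$~\cite{ds}. Since $mr\leqslant h$ and $m\Lambda\leqslant h$, union bounds show that the following hold together with positive probability:
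\begin{itemize}
\item each matrix has smallest singular value at least $\sqrt h/2$;
\item each concatenation of at most $m$ matrices has spectral norm $\lesssim\sqrt h$;
\item each submatrix with at most $h/q^2$ rows has spectral norm $\lesssim\sqrt{\Lambda h}/q$.
\end{itemize}
These imply Eqs.~(\ref{eq:W1}) and~(\ref{eq:W2}).

Fix the $W_{ab}$. Let $G=(G_{ab})$ consist of independent standard Gaussian $k\times r$ matrices, and define $X$ by $X_{ab}=G_{ab}W_{ab}^\top$. Expanding each block over the columns of $W_{ab}$ gives $\E\|X\|_D\leqslant2K\sqrt k$. Hence $\|X\|_D\leqslant8K\sqrt k$ with probability at least $3/4$. The linear map $\Phi(A)=(A_{ab}W_{ab})_{a,b}$ satisfies $\Phi(X)=G$ and $\langle G,\Phi(uv^\top)\rangle=u^\top Xv$.

\emph{Step 2: weakly correlated terms.} Let $\mathcal A$ be the set of products $uv^\top$ of one of the following four kinds:
\begin{enumerate}
\item[(i)] $u\in S_k$, $v\in S_h$, and $\|u_a\|_2\leqslant1/q$ for all $a$;
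\item[(ii)] $u\in S_k$, $v\in S_h$, and each $v_b$ has at most $h/q^2$ nonzero entries;
\item[(iii)] $\sum_a\|u_a\|_2\leqslant q$, $\sum_b\|v_b\|_2\leqslant q$, and $\|u_a\|_2\leqslant q/m$ for all $a$;
\item[(iv)] $\sum_a\|u_a\|_2\leqslant q$, $\sum_b\|v_b\|_2\leqslant q$, and $\|v_b\|_2\leqslant q/m$ for all $b$.
\end{enumerate}
We claim that
\begin{equation}
\label{eq:width}
w(\Phi(\mathcal A))=\E\sup_{uv^\top\in\mathcal A}u^\top Xv\lesssim\Lambda\sqrt k/q .
\end{equation}

The variance of $u^\top Xv$ is $\sum_{a,b}\|u_a\|_2^2\|W_{ab}^\top v_b\|_2^2$. In case (i), the weights $\|u_a\|_2^2$ are at most $q^{-2}$ and sum to at most one, so Eq.~(\ref{eq:W1}) with $|I|\leqslant q^2$ shows that the variance is $\lesssim q^{-2}$. In case (ii), it is $\lesssim\Lambda q^{-2}$ by Eq.~(\ref{eq:W2}). Both sets of pairs $(u,v)$ contain Euclidean $1/(NP)$-nets of log-cardinality $\lesssim k\Lambda$. The expected maximum over these nets is thus $\lesssim\Lambda\sqrt k/q$. The discretization error is smaller, because $\E\|X\|_F\leqslant\sqrt{NP}$.

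In case (iii), $u/q$ is a convex combination of vectors supported on at most $m$ blocks, with Euclidean norm at most $m^{-1/2}$. Similarly, $v/q$ is a convex combination of unit vectors supported on one block. By Eq.~(\ref{eq:W1}),
$$
u^\top Xv\lesssim q^2m^{-1/2}\max_{a,b}\|G_{ab}\|_{\rm op}.
$$
In case (iv), the same argument bounds $u^\top Xv$ by $q^2m^{-1/2}$ times the largest spectral norm of a concatenation $[G_{ab}]_{b\in I}$ with $|I|\leqslant m$. Both maxima have expectation $\lesssim\sqrt k+\sqrt{mr}+\sqrt{m\Lambda}\lesssim\sqrt k$. Since $q^2m^{-1/2}=1/q$, this proves Eq.~(\ref{eq:width}).

\emph{Step 3: splitting a rank-one term.} We claim that, if $\|u\|_C\leqslant1$ and $\|v\|_R\leqslant1$, then
\begin{equation}
\label{eq:split}
uv^\top\in\bar u\bar v^\top+8\conv\mathcal A
\end{equation}
for some $\bar u$ and $\bar v$, each supported on at most $m$ blocks. After rescaling, it suffices to prove this with $4$ in place of $8$, for $u\in\conv S_k$ and $v\in\conv S_h$.

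Split each $x\in S_k$ as $x'+x''$, where $x'$ keeps the blocks of norm greater than $1/q$. Split each $y\in S_h$ as $y'+y''$, where $y'$ keeps the blocks with more than $h/q^2$ nonzero entries. In both cases at most $q^2$ blocks are kept, so their norms sum to at most $q$. Taking convex combinations gives $u=u'+u''$ and $v=v'+v''$. Let $\bar u$ and $\bar v$ keep the $m$ largest blocks of $u'$ and $v'$. Then
$$
uv^\top-\bar u\bar v^\top=u''v^\top+u'(v'')^\top+(u'-\bar u)(v')^\top+\bar u(v'-\bar v)^\top .
$$
The four terms are convex combinations of products of kinds (i) to (iv) respectively, which proves Eq.~(\ref{eq:split}).

\emph{Step 4: conclusion.} Suppose that $f^M(X)\leqslant8\alpha K\sqrt k$, and apply Eq.~(\ref{eq:split}) to each term of an optimal decomposition. Each $\Phi(\bar u\bar v^\top)$ has at most $m^2$ nonzero blocks, all of rank one, and $Mm^2\leqslant K/8$. Therefore
$$
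G=\Phi(X)\in\mathcal T+\mathcal L,\qquad\text{where }\mathcal T=64\alpha K\sqrt k\,\Phi(\conv\mathcal A).
$$
By Eq.~(\ref{eq:width}), $w(\mathcal T)\lesssim\alpha\Lambda Kk/q\leqslant Kk/\kappa$. For large $\kappa$, Proposition~\ref{prop:entropy} shows that this event has probability less than $1/2$. Hence, with positive probability, $f^M(X)>8\alpha K\sqrt k\geqslant\alpha\|X\|_D$.
\end{proof}

For the formulation of~\cite{bmp}, with $k$ and $P$ at least polylogarithmic, the critical size is $N\min\{1,P/k\}$ up to polylogarithmic factors. In the worst case, the $\ell^2$ term thus starts to reduce the dictionary size only when $k$ exceeds $P$. When both factors are sparse, with $N=P=n$ and $k=h=q^7\leqslant n$, the gap exceeds $\alpha$ for all $M\leqslant n^2/(64q^{25})$.

\subsection{The role of type: $\|\cdot\|_R=\|\cdot\|_p$}

For the $\ell^p$-norm with $p\leqslant2$, Theorem~\ref{thm:upper} shows that $O(NP^{2/p-1})$ elements suffice. For $p=1$ this is wasteful, since $P$ elements are exactly optimal~\cite{bmp}. For every fixed $p>1$, it is sharp up to polylogarithmic factors in the following range.

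\begin{theorem}
\label{thm:lp}
Let $1<p\leqslant2$, $p'=p/(p-1)$ and $\|\cdot\|_R=\|\cdot\|_p$. If $q^{3p'}\leqslant P\leqslant N$, there is a norm $\|\cdot\|_C$ such that $\gamma(M)>\alpha$ for all $M\leqslant NP^{2/p-1}/q^{5p'}$.
\end{theorem}

\begin{proof}
Let
$$
m=\lceil2q^{p'}\rceil,\qquad h=m^2q,\qquad B=\lfloor P/h\rfloor,\qquad K=\lfloor NB^{2/p-1}/q^2\rfloor .
$$
For large $\kappa$, the assumptions give $1\leqslant B\leqslant K$ and $Mm\leqslant K/8$. Form $B$ disjoint blocks of $h$ columns, and distribute the indices $i\leqslant K$ among them, at most $2K/B$ to each. By Hoeffding's inequality, there are vectors $u_i\in\{\pm N^{-1/2}\}^N$, and sign vectors $s_i$ supported on the block of $i$, such that for $i\neq j$,
$$
|u_i^\top u_j|\lesssim\sqrt{\Lambda/N},\qquad|s_i^\top s_j|\leqslant h/m .
$$
Let $\|\cdot\|_C$ have unit ball $\conv\{\pm u_i\}$ on the span of the $u_i$. Let $v_i=h^{-1/p}s_i$ and $b_i=h^{-1/p'}s_i$, so that $\|v_i\|_p=b_i^\top v_i=1$.

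A signed sum of $m$ of the $s_i$ has $\ell^\infty$-norm at most $m$ and squared Euclidean norm at most $2mh$. By interpolation, the corresponding sum of the $b_i$ has $\ell^{p'}$-norm at most $m(2/m)^{1/p'}\leqslant m/q$. Hence, if $\|v\|_p\leqslant1$, fewer than $m$ indices satisfy $|b_i^\top v|>1/q$.

Define $\Phi(A)=(u_i^\top Ab_i)_{i\leqslant K}$. For $u=\sum_ja_ju_j$ with $\|a\|_1\leqslant1$, and $\|v\|_p\leqslant1$, we have
$$
\Phi(uv^\top)=(a_i\,b_i^\top v)_i+\sum_ja_j\psi(j,v),\qquad\text{where }\psi(j,v)_i=1_{i\neq j}(u_i^\top u_j)(b_i^\top v).
$$
The first vector is the sum of an $m$-sparse vector and a vector of $\ell^1$-norm at most $1/q$. The second lies in the convex hull $\Psi$ of all the $\psi(j,v)$. Let $g\in\rb^K$ be standard Gaussian. Bounding the $\ell^{p'}$-norm by $(Bh)^{1/p'}$ times the $\ell^\infty$-norm, we get
$$
w(\Psi)=\E\max_j\Big\|\sum_{i\neq j}g_i(u_i^\top u_j)b_i\Big\|_{p'}\lesssim\Lambda B^{1/p'}\sqrt{\frac{K}{BN}}\leqslant\frac\Lambda q .
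$$

Now let $X=\sum_ig_iu_iv_i^\top$. We have $\E\|X\|_D\leqslant K$, and
$$
\E\|\Phi(X)-g\|_2^2=\sum_{i\neq j}(u_i^\top u_j)^2(b_i^\top v_j)^2\lesssim\frac{K^2\Lambda}{BNm^2},
$$
so this expectation is at most $K/q^2$. With probability at least $3/4$, we thus have both $\|X\|_D\leqslant8K$ and $\|\Phi(X)-g\|_2\leqslant8\sqrt K/q$. If moreover $f^M(X)\leqslant8\alpha K$, then $g$ is the sum of a $K/8$-sparse vector and an element of
$$
\mathcal T=8\alpha K\big(\Psi+\{x:\|x\|_1\leqslant1/q\}\big)+\{x:\|x\|_2\leqslant8\sqrt K/q\}.
$$
Since $w(\mathcal T)\lesssim\alpha\Lambda K/q\leqslant K/\kappa$, Proposition~\ref{prop:entropy} with $k=r=1$ shows that this has probability less than $1/2$. Hence $f^M(X)>\alpha\|X\|_D$ with positive probability.
\end{proof}

A Banach space $E$ has type $p\in[1,2]$ if $(\E\|\sum_i\varepsilon_ix_i\|^2)^{1/2}$ is at most a constant times $(\sum_i\|x_i\|^p)^{1/p}$ for all finite families. Let $p_E$ be the supremum of such $p$.

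\begin{corollary}
\label{cor:type}
Let $E$ be an infinite-dimensional real Banach space. Let $M_E(n)$ be the least $M$ such that $\gamma(M)\leqslant2$ whenever $\|\cdot\|_C$ is a norm on $\rb^n$ and $(\rb^n,\|\cdot\|_R)$ is isometric to a subspace of $E$. Then $M_E(n)=n^{2/p_E+o(1)}$.
\end{corollary}

\begin{proof}
Up to a universal factor, the type~2 constant of an $n$-dimensional space is attained on $n$ vectors~\cite{tj}. If $E$ has type $p$, H\"older's inequality thus gives $T=O(n^{1/p-1/2})$ for its $n$-dimensional subspaces, and Theorem~\ref{thm:upper} gives $M_E(n)=O(n^{2/p})$.

Conversely, by the Maurey--Pisier theorem~\cite{mp}, $E$ contains a $2$-isomorphic copy of $(\rb^n,\|\cdot\|_p)$ for every $n$ and every $p\in[p_E,2]$. For each such $p>1$, Theorem~\ref{thm:lp} with $\alpha=4$ gives $M_E(n)\geqslant n^{2/p-o(1)}$. Let $p$ tend to $p_E$ in both bounds.
\end{proof}

\subsection{Links with neural networks}

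For networks with rectified linear units, trained with weight decay on $N$ examples, widths of order $N^2$ are sufficient, and sometimes necessary, to attain the infinite-width optimum exactly~\cite{jacot}. Since outgoing weights are penalized by a Euclidean norm, a linear width attains it approximately.

\begin{proposition}
Consider a fully connected network of any depth, with rectified linear units and no biases, and fix $N$ inputs. For $M\geqslant N$, there is a network of the same depth, with at most $M$ units per hidden layer and the same outputs on these inputs, whose sum of squared weights is larger by a factor of at most $M/(M-N+1)$.
\end{proposition}

\begin{proof}
We treat the hidden layers from last to first. In the current layer, let unit $j$ have incoming weights $w_j$, activations $a_j\in\rb^N$ and outgoing weights $v_j$. We discard the units with $a_j=0$. The next layer receives $X=\sum_ja_jv_j^\top$. Let $s=\sum_j\|w_j\|_2^2$, and let $z=a_j/\|w_j\|_2$ with probability $\|w_j\|_2^2/s$. Then $\tr X^\top\Sigma^{-1}X\leqslant s\sum_j\|v_j\|_2^2$.

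Draw $M$ units by Proposition~\ref{prop:volume}. Rescale their incoming weights to norm $\sqrt{s/M}$, and give them outgoing weights $\sqrt{M/s}\,X^\top y_m$. By Eq.~(\ref{eq:frame}), $X$ is unchanged. The squared incoming weights still sum to $s$. The squared outgoing weights sum to $(M/s)\tr X^\top H^{-1}X$, whose expectation is at most $\frac{M}{M-N+1}\sum_j\|v_j\|_2^2$. Fix a draw that achieves this bound. Over the whole procedure, the norm of each weight matrix increases at most once.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, how many dictionary elements are needed for a penalized factorization to approach its convex limit in the worst case. With a Euclidean norm on one factor, or any norm of bounded type~2 constant, a linear number is enough. For general norms on square matrices, Carath\'eodory's quadratic bound is nearly optimal even for constant-factor approximations, and this already happens when both factors carry mixed $\ell^1$-$\ell^2$ penalties.

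Our upper bounds start from an optimal decomposition, and do not address the cost of finding one. Three questions remain open: the exact logarithmic factor in Theorem~\ref{thm:main}, the range $P\leqslant M<2P$ of nearly complete dictionaries, and the exact growth of the gap below the critical size for the norms of Section~\ref{sec:sparse}.

\end{document}
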